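\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\fn}{\hat f_n}
\newcommand{\e}{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{An elementary proof of the law of the logarithm for density estimators by wavelet projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the linear wavelet estimator $\fn$ of a density $f$ on $\RR^d$.
A theorem of Varron states that the values taken on a hypercube by the
normalised deviation $\fn-\EE\fn$ almost surely fill out $[-1,1]$ in the
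limit. We give a short proof from the scalar Bernstein inequality and the
central limit theorem for Poisson sums. It uses no functional limit law, no
empirical process theory and no large deviation principle. The scaling
function need not have finite variation, and the multiresolution levels
need not be monotone. We also recover the failure of uniform consistency
in the Erd\H{o}s--R\'enyi regime.
\end{abstract}

\section{Introduction and statement of the results}

Projection onto a wavelet space is a standard way to estimate the density
$f$ of independent copies $X_1,X_2,\ldots$ of a random vector $X$ in
$\RR^d$. This note concerns the exact size of the uniform fluctuations of
the resulting estimator on a compact hypercube $H$ with nonempty interior.
Throughout, $\phi$ is a real Borel function on $\RR^d$ whose translates
$\phi(\cdot-k)$, $k\in\ZZ^d$, are orthonormal in $L^2(\RR^d)$. The scaling
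function of an orthonormal wavelet basis has this property.

\subsection{The linear wavelet projection estimator}

Let $(j_n)$ be a sequence of positive integers, and put $h_n:=2^{-dj_n}$
and $L_n:=\log(1/h_n)$. In kernel form (see Masry (1997)), the estimator at
level $j_n$ is
\begin{equation}\label{fn}
\fn(x):=\frac1{nh_n}\sum_{i=1}^nK(2^{j_n}x,2^{j_n}X_i),\qquad
K(x,y):=\sum_{k\in\ZZ^d}\phi(x-k)\phi(y-k).
\end{equation}
Its variance involves the $\ZZ^d$-periodic function $\sigma\ge0$ given by
\begin{equation}\label{sigma}
\sigma^2(t):=\int K^2(t,y)\,dy=\sum_{k\in\ZZ^d}\phi^2(t-k),
\qquad\text{for which}\quad\int_{[0,1)^d}\sigma^2=1.
\end{equation}
We work under the following conditions:
\begin{align}
&nh_n/\log n\to\infty,\qquad L_n/\log\log n\to\infty,\label{CRS}\\
&f\text{ is positive and continuous on an open neighbourhood of }H,\label{regu}\\
&\phi\text{ is bounded and compactly supported}.\label{phi}
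\end{align}

For $d=1$, Massiani (2003) derived the exact almost sure rate of
$\fn-\EE\fn$ from the functional law of Deheuvels and Mason (1992), which
rests on strong approximation. Varron (2012) treated every $d$, for $\phi$
of finite variation. He applied the functional law of Mason (2004) for the
local empirical process, in a strengthened form that has to be read off
from Mason's proof. Gin\'e and Nickl (2009) obtained a law of the logarithm
on the whole real line, for $\phi$ of bounded $p$-variation, by means of
Vapnik--Chervonenkis entropy bounds and Talagrand's inequality. They also
remarked that finite dimensional methods suffice on compact sets, and noted
that Bernstein's inequality gives their bound on the expected supremum, up
to a constant, when $f$ has compact support. We follow the finite
dimensional route all the way to the exact constant and the full limit set.

Define
\begin{equation}\label{Zn}
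Z_n(x):=\Big(\frac{nh_n}{2f(x)L_n}\Big)^{1/2}\,
\frac{\fn(x)-\EE\fn(x)}{\sigma(2^{j_n}x)},\qquad x\in H.
\end{equation}
If $\sigma(2^{j_n}x)=0$, then $\fn(x)$ vanishes identically and we set
$Z_n(x):=0$. The following is Theorem 1 of Varron (2012), under weaker
hypotheses and with the normalisation discussed in Remark \ref{rem1}.

\begin{theo}\label{T1}
Assume (\ref{CRS}), (\ref{regu}) and (\ref{phi}). With probability one,
\begin{align*}
(i)\quad&\limsup_{n\to\infty}\,\sup_{x\in H}|Z_n(x)|\le1;\\
(ii)\quad&\lim_{n\to\infty}\,\inf_{x\in H}|Z_n(x)-v|=0\quad\text{for every }v\in[-1,1].
\end{align*}
\end{theo}

The proof also shows what happens if one does not divide by $\sigma$.

\begin{coro}\label{C1}
Let $\bar\sigma:=\sup_t\sigma(t)$. Theorem \ref{T1} holds for
$\sigma(2^{j_n}x)Z_n(x)$ in place of $Z_n(x)$, with the bound $\bar\sigma$
in $(i)$ and the interval $[-\bar\sigma,\bar\sigma]$ in $(ii)$.
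\end{coro}

\begin{rem}\label{rem1}\rm
The statement printed in Varron (2012) has $n2^{dj_n}$ in place of $nh_n$,
and omits $\sigma$. The normalisation (\ref{Zn}) is the one that his proof
addresses: $nh_n$ appears in his (2.7), and the division by $\sigma$ in his
(2.5)--(2.6). Gin\'e and Nickl (2009) also divide by $\sigma$. Since
$\bar\sigma\ge1$ by (\ref{sigma}), Corollary \ref{C1} shows that $(ii)$
stays true as it stands when $\sigma$ is omitted, whereas $(i)$ stays true
if and only if $\bar\sigma=1$. This is the case for the Haar basis, but
$\bar\sigma^2\approx1.25$ for the Daubechies basis with six vanishing
moments (Bull (2011), Table 1).
\end{rem}

The first condition in (\ref{CRS}) cannot be dispensed with if $\fn$ is to
be uniformly consistent. This is the content of Theorem 2 of Varron (2012),
which we obtain for all large $n$ and with a nonrandom $\e$.

\begin{theo}\label{T2}
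Assume (\ref{regu}), (\ref{phi}) and
\begin{equation}\label{ER}
nh_n\to\infty,\qquad nh_n=O(\log n).
\end{equation}
There is a constant $\e>0$ such that, almost surely, for all large $n$,
\[\sup_{x\in H}\Big|\frac{\fn(x)}{f(x)}-1\Big|>\e.\]
\end{theo}

\begin{rem}\rm
Varron assumes $h_n\downarrow0$ and $nh_n\uparrow\infty$ in both theorems,
and $nh_n/\log n\to c\in(0,\infty)$ in the second. Conditions (\ref{CRS})
and (\ref{ER}) are weaker, and the difference matters. Each increase of
$j_n$ divides $h_n$ by at least $2$, so that, strictly speaking, $nh_n$
cannot be monotone, nor can $nh_n/\log n$ have a positive finite limit.
\end{rem}

The proof of Theorem \ref{T1} has two ideas. On a dyadic cell, the
normalised kernels lie on the unit sphere of one finite dimensional space,
so a fixed finite net gives $(i)$. For $(ii)$, a Poisson sample is cut into
a number of independent pieces proportional to $L_n$, and the condition
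$nh_n/L_n\to\infty$ makes each piece asymptotically normal. The devices
themselves are classical. The net argument is the usual one for Euclidean
norms (see Vershynin (2018), Chapter 4). Poissonisation over disjoint cells
is the scheme of Deheuvels and Mason (1992) and Mason (2004), and we return
to the fixed sample size by the crude conditioning bound familiar from
occupancy problems (Mitzenmacher and Upfal (2005), Chapter 5). The idea of
getting a deviation lower bound by applying the central limit theorem to
blocks is taken from de Acosta (1983).

\section{Proof of Theorem \ref{T1}}\label{two}

Only finitely many translates $\phi(\cdot-\ell)$, $\ell\in\ZZ^d$, are not
identically zero on $[0,1)^d$. Let $V$ be their linear span. It is a
Euclidean space for the $L^2$ norm, with these translates as an orthonormal
basis. Let $\GG$ be its unit sphere. By (\ref{phi}), there are $B<\infty$
and an integer $R\ge1$ such that every $g\in\GG$ satisfies
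\begin{equation}\label{G}
\int g^2=1,\qquad |g|\le B,\qquad g=0\text{ outside }Q:=(-R,R)^d.
\end{equation}
For a function $g$, $j\ge1$ and $k\in\ZZ^d$, put
\[
g^{j,k}(y):=g(2^jy-k),\quad Q^{j,k}:=2^{-j}(k+Q),\quad
S_n(g):=\sum_{i=1}^n\big(g(X_i)-\EE g(X)\big).
\]

Given $n$ and $x\in H$, write $2^{j_n}x=k+t$ with $k\in\ZZ^d$ and
$t\in[0,1)^d$. We may disregard the points where $\sigma(t)=0$. At the
others, $g:=K(t,\cdot)/\sigma(t)$ belongs to $\GG$, and we set
$G_{n,x}:=g^{j_n,k}$ and $Q_{n,x}:=Q^{j_n,k}$. Thus $G_{n,x}$ vanishes
outside $Q_{n,x}$, and $\int G_{n,x}^2=h_n$. As $K(k+t,y)=K(t,y-k)$, we have
\begin{equation}\label{rep}
\fn(x)=\frac{\sigma(t)}{nh_n}\sum_{i=1}^nG_{n,x}(X_i),\qquad
Z_n(x)=\frac{S_n(G_{n,x})}{b_{n,x}},
\end{equation}
where $b_{n,x}:=(2f(x)nh_nL_n)^{1/2}$. The cube $Q_{n,x}$ contains $x$ and
has side $2R\,2^{-j_n}\to0$. On a compact neighbourhood of $H$, the density
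$f$ is uniformly continuous and bounded away from $0$. Hence
\begin{equation}\label{cont}
\sup_{x\in H}\,\sup_{y\in Q_{n,x}}\Big|\frac{f(y)}{f(x)}-1\Big|\to0.
\end{equation}
By (\ref{CRS}), eventually $nh_n\ge1$, so that $L_n\le\log n=o(nh_n)$ and
\begin{equation}\label{small}
\sup_{x\in H}L_n/b_{n,x}\to0.
\end{equation}

We use Bernstein's inequality in its maximal form (see Freedman (1975),
Theorem 1.6).

\begin{fact}[Bernstein]\label{F1}
Let $Y_1,Y_2,\ldots$ be i.i.d.\ real random variables with $|Y_1|\le B$ and
$\EE Y_1^2\le s^2$. For all real $N\ge1$ and $z>0$,
\[
\PP\Big(\max_{n\le N}\sum_{i=1}^n(Y_i-\EE Y_i)\ge z\Big)
\le\exp\Big(-\frac{z^2}{2Ns^2+4Bz}\Big).
\]
In particular, this probability is at most $e^{-u}$ when
$z=(2Ns^2u)^{1/2}+4Bu$, $u>0$.
\end{fact}

\noindent\textbf{Point $(i)$.}
Fix $\e\in(0,1)$ and a finite $\e$-net $\NN\subset\GG$ of the sphere $\GG$.
A linear form $T$ on $V$ attains its norm at a point of $\GG$, and its
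value at a nearest point of $\NN$ is at least $(1-\e)\|T\|$. Thus
\begin{equation}\label{net}
(1-\e)\sup_{g\in\GG}|T(g)|\le\max_{g\in\NN}T(g).
\end{equation}
Let $\KK_j\subset\ZZ^d$ be the set of coordinatewise integer parts of the
points $2^jx$, $x\in H$. It has at most $C2^{dj}$ elements, where $C$
depends only on $H$. For large $j$ and all $k\in\KK_j$, the supremum
$M_{j,k}$ of $f$ on $Q^{j,k}$ is finite, and (\ref{G}) gives
$\EE\,g^{j,k}(X)^2\le2^{-dj}M_{j,k}$ for $g\in\GG$.

Put $u_{j,m}:=\log(2^{dj}j^2m^2)$. Let $E_j$ be the event that
\[
S_n(g^{j,k})\ge\big(2(1+\e)^m2^{-dj}M_{j,k}\,u_{j,m}\big)^{1/2}+4Bu_{j,m}
\]
for some integer $m\ge1$, some $n\le(1+\e)^m$, some $k\in\KK_j$ and some
$g\in\NN$. By Fact \ref{F1},
\[
\PP(E_j)\le C2^{dj}\,\#\NN\sum_{m\ge1}e^{-u_{j,m}}=O(j^{-2}).
\]
By the Borel--Cantelli lemma, and since $j_n\to\infty$, almost surely
$E_{j_n}$ fails for all large $n$.

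For such an $n$, let $m_n$ be the least $m\ge1$ with $n\le(1+\e)^m$, and
let $u_n:=u_{j_n,m_n}$. Then $(1+\e)^{m_n}\le(1+\e)n$. Apply (\ref{net}) to
$T(g)=S_n(g^{j_n,k})$, where $k$ is the integer part of $2^{j_n}x$. By
(\ref{rep}) we get, for all $x\in H$,
\[
(1-\e)|Z_n(x)|\le\Big((1+\e)\,\frac{M_{j_n,k}}{f(x)}\,\frac{u_n}{L_n}\Big)^{1/2}
+\frac{4Bu_n}{b_{n,x}}.
\]
As $j_n=O(L_n)$ and $m_n=O(\log n)$, condition (\ref{CRS}) gives
$u_n=L_n+2\log(j_nm_n)\sim L_n$. By (\ref{cont}) and (\ref{small}), the
right side therefore tends to $(1+\e)^{1/2}$ uniformly on $H$. Letting
$\e\to0$ along a sequence proves $(i)$.

\medskip
\noindent\textbf{Point $(ii)$.}
Fix any $t\in[0,1)^d$ with $\sigma(t)>0$, which exists by (\ref{sigma}),
and set
\[H_n:=\{x\in H:\ 2^{j_n}x\in t+2R\,\ZZ^d\}.\]
The cubes $Q_{n,x}$, $x\in H_n$, are disjoint, and there is $c_0>0$ such
that $\#H_n\ge c_0/h_n$ for large $n$.

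For $a>0$, let $\Pi_a$ be a Poisson point process with intensity $af$, and
let $\Pi_a(g)$ be the sum of a bounded Borel function $g$ over its points.
This sum has mean $a\EE g(X)$, variance $a\EE g^2(X)$ and characteristic
function $s\mapsto\exp\{a\EE(e^{isg(X)}-1)\}$.

\begin{lem}\label{L1}
Suppose that $L_n/\log\log n\to\infty$. Let $\theta\in(0,1)$, and let
$A_{n,x}\subset\RR$ be Borel sets such that
\[\PP\big(\Pi_n(G_{n,x})\in A_{n,x}\big)\ge h_n^\theta
\quad\text{for all large $n$ and all }x\in H_n.\]
Then almost surely, for all large $n$, some $x\in H_n$ satisfies
$\sum_{i=1}^nG_{n,x}(X_i)\in A_{n,x}$.
\end{lem}

\noindent\textit{Proof.}
The variables $\Pi_n(G_{n,x})$, $x\in H_n$, depend on disjoint cubes, so
they are independent. For large $n$, the probability that they all miss
their sets is thus at most
$(1-h_n^\theta)^{\#H_n}\le\exp(-c_0h_n^{\theta-1})$. The process $\Pi_n$
has exactly $n$ points with probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$, and
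given this event it is distributed as $\{X_1,\ldots,X_n\}$. Hence the
conclusion fails at $n$ with probability at most
\[e\sqrt n\,\exp(-c_0h_n^{\theta-1}).\]
This is summable, because $h_n^{\theta-1}=e^{(1-\theta)L_n}\ge(\log n)^2$
for large $n$. The Borel--Cantelli lemma applies. $\Box$

\medskip
Let $I$ be a nonempty open interval with $\theta:=\sup_{y\in I}y^2<1$. Put
$\delta:=|I|^2/4$, where $|I|$ is the length of $I$. The centred normal law
$\nu$ with variance $\delta/2$ satisfies
\begin{equation}\label{gauss}
\nu(I)=\int_I\frac{e^{-y^2/\delta}}{\sqrt{\pi\delta}}\,dy
\ge\frac2{\sqrt\pi}\,e^{-\theta/\delta}>e^{-\theta/\delta}.
\end{equation}
Take $n$ large and $r=r_n:=\lfloor\delta L_n\rfloor$. In law, $\Pi_n$ is
the superposition of $r$ independent copies of $\Pi_{n/r}$. So, for
$x\in H_n$, the first of the two variables
\[
W_{n,x}:=\frac{\Pi_n(G_{n,x})-\EE\Pi_n(G_{n,x})}{b_{n,x}},\qquad
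\xi_{n,x}:=r\,\frac{\Pi_{n/r}(G_{n,x})-\EE\Pi_{n/r}(G_{n,x})}{b_{n,x}}
\]
is distributed as the average of $r$ independent copies of the second.

Let $x=x_n\in H_n$ minimise $\PP(\xi_{n,x}\in I)$. We check that
$\xi_{n,x}$ converges in law to $\nu$. By (\ref{cont}),
\[
\Var\xi_{n,x}=\frac r{2L_n}\cdot\frac{\EE G_{n,x}^2(X)}{f(x)h_n}\to\frac\delta2 .
\]
With $Y:=rG_{n,x}(X)/b_{n,x}$, the characteristic function of $\xi_{n,x}$
is $\exp\{(n/r)\EE(e^{isY}-1-isY)\}$. By Taylor's formula, the exponent
differs from $-\frac12s^2\Var\xi_{n,x}$ by at most
\[
\frac nr\,\EE|sY|^3\le|s|^3\,\frac{rB}{b_{n,x}}\,\Var\xi_{n,x},
\]
which tends to $0$ by (\ref{small}). This proves the convergence.

By (\ref{gauss}) and the choice of $x_n$, we now have
$\PP(\xi_{n,x}\in I)\ge e^{-\theta/\delta}$ for all large $n$ and all
$x\in H_n$. An average of points of $I$ lies in $I$, so
\[
\PP(W_{n,x}\in I)\ge\PP(\xi_{n,x}\in I)^r\ge e^{-\theta r/\delta}\ge h_n^\theta .
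\]
Apply Lemma \ref{L1} with $A_{n,x}:=n\EE G_{n,x}(X)+b_{n,x}I$. By
(\ref{rep}), almost surely, for all large $n$, there is $x\in H_n$ with
$Z_n(x)\in I$. This holds simultaneously for all intervals $I$ as above
with rational endpoints. Every neighbourhood of a point of $[-1,1]$
contains one of them, so $(ii)$ holds, even with $H_n$ in place of $H$.
$\Box$

\medskip
\noindent\textit{Proof of Corollary \ref{C1}.}
The upper bound follows from $(i)$, as $\sigma\le\bar\sigma$. On $H_n$ we
have $\sigma(2^{j_n}x)=\sigma(t)$, so the version of $(ii)$ just proved
gives every $v\in[-\sigma(t),\sigma(t)]$. It remains to let $t$ run through
a sequence along which $\sigma(t)\to\bar\sigma$. $\Box$

\section{Proof of Theorem \ref{T2}}

We keep $t$, $H_n$ and the other notation of \S\ref{two}. Under (\ref{ER})
we have $L_n\sim\log n$, so (\ref{rep}), (\ref{cont}) and Lemma \ref{L1}
remain available. Moreover, there is a constant $C_1$ such that
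$n\PP(X\in Q_{n,x})\le C_1L_n$ for all large $n$ and all $x\in H_n$. Put
$\kappa:=\int K(t,y)\,dy$, and choose $\delta\in(0,1)$ such that
\[\delta C_1\le1/3\qquad\text{and}\qquad\e:=\tfrac12|(1-\delta)\kappa-1|>0.\]

This time, split $\Pi_n$ into two independent Poisson processes $\Pi'$ and
$\Pi''$, with intensities $(1-\delta)nf$ and $\delta nf$. The process
$\Pi''$ has no point in $Q_{n,x}$ with probability at least
$e^{-\delta C_1L_n}\ge h_n^{1/3}$. Put $a_{n,x}:=\sigma(t)/(nh_nf(x))$. By
(\ref{cont}), uniformly in $x\in H_n$, the variable $a_{n,x}\Pi'(G_{n,x})$
has mean $(1-\delta)\kappa+o(1)$ and variance $O(1/(nh_n))=o(1)$. By
Chebyshev's inequality, for large $n$ it differs from $1$ by more than $\e$
with probability at least $1/2$. Independence now gives, for all large $n$
and all $x\in H_n$,
\[
\PP\big(|a_{n,x}\Pi_n(G_{n,x})-1|>\e\big)\ge\tfrac12h_n^{1/3}\ge h_n^{1/2}.
\]
Since $\fn(x)/f(x)=a_{n,x}\sum_{i=1}^nG_{n,x}(X_i)$ by (\ref{rep}),
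Lemma \ref{L1} with $\theta=1/2$ completes the proof. $\Box$

\end{document}
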